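# ONE PRODUCT PER TASK: A SHORT PROOF OF THE REGRET BOUND FOR ADAPTIVE CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual learner that meets the same task repeatedly should pay for learning it only once. The regret bound for the LEARN algorithm makes this precise: the dimension multiplies the number of distinct tasks and not the number of switches. Existing proofs of such bounds use telescoping potentials, auxiliary experts, or expansions over restart times. In this work, we give a direct proof. We multiply the updates along the rounds of one task, and then use the fact that a density has total mass one. The only outside result is Hoeffding's lemma. The bound as originally stated is false without a volume condition, which its proof uses implicitly. We first prove an inequality that needs no such condition. We then recover the stated bound, with the same algorithm and constants, under a weaker form of that condition.

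## 1 INTRODUCTION

Continual learning (CL) studies prediction from a stream whose distribution changes over time. In Adaptive CL [Anonymous, n.d.], tasks may recur, and the learner is told neither their identities nor their boundaries. The same work, which we call the source paper, proposes LEARN, an algorithm that mixes a fast exponential-weights density with a slow average of its own past. Its main theorem, Proposition 3.1 there, bounds the regret by a quantity of order $\sqrt{T(md+k)}$, up to logarithms. Here $T$ is the horizon, $d$ the dimension, $m$ the number of tasks, and $k$ the number of segments.

The original proof follows the logarithm of the mass near each minimizer. It uses three lemmas to compare regret with ratios of integrals. It then telescopes within each segment, telescopes again across the segments of each task, and tunes a radius together with the temperature.

In this paper, we show that most of this work disappears if integration is left until the end. At each fixed parameter, recall preserves a known fraction of every earlier posterior, so the rounds of other tasks can be skipped. What remains is a product that lies below a probability density. Integrating it once gives the regret bound.

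### 1.1 Main contributions

• We derive the regret of LEARN from one pointwise inequality. The argument (Appendix A.1) uses no relative entropy, potential function, auxiliary algorithm, or discretization.

• We recover the stated constants by substituting a fixed radius (Appendix A.2). These two short subsections form the entire proof. They also cover two points that the original proof misses: the prescribed schedule erases the prior from the slow learner, and the original cost estimates exceed the stated ones when $m=2$.

• We show that an additional hypothesis is unavoidable. For general compact sets, the bound can fail at every temperature.

### 1.2 Related work

**Tracking experts with memory** LEARN is a continuous version of mixing past posteriors [Bousquet and Warmuth, 2002], which builds on Fixed Share [Herbster and Warmuth, 1998]. The idea of comparing with the posterior from the previous occurrence of a task is due to Bousquet and Warmuth, who implement it with relative entropies. Cesa-Bianchi et al. [2012] simplify and generalize that analysis by telescoping log-weights. Koolen et al. [2012] identify the algorithm with Bayesian prediction over exponentially many sleeping specialists, and charge each expert only for its own rounds. Our product inequality corresponds to keeping one sleep pattern of their mixture. We obtain it without constructing the mixture or proving the equivalence. Robinson and Herbster [2021] give sharper bounds for another mixing scheme. These results concern finitely many experts.

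**Continuous parameter spaces** Balcan et al. [2019] prove a bound of the same type for a discounted mixture of past densities. They expand the normalizing constant over restart times and then relate the mixture to earlier weights. Assos et al. [2026] treat exp-concave losses by running the finite algorithm on a net, and prove a conditional computational lower bound. Neither work analyzes LEARN itself. Integrating over a neighborhood of the comparator is a standard device, as is shrinking a convex set towards it; see Blum and Kalai [1999].

We claim neither a new rate nor a new memory mechanism. Our contribution is the shorter derivation and the corrected statement.

## 2 PROBLEM FORMULATION

Let $\Theta\subset\mathbb R^d$ be compact with positive volume, and suppose $\|\theta\|_2\le D$ on $\Theta$. The observation at round $t$ is drawn from one of $m$ distributions, called **modes**, and determines a loss $l_t$ satisfying

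$$|l_t(\theta)-l_t(\theta')|\le Z_t\|\theta-\theta'\|_2,\qquad \mathbb E[Z_t^2]\le v^2 .$$

The rounds $1,\dots,T$ split into $k$ maximal **segments** of constant mode. As in the source paper, $m<k<T$, which forces $m\ge2$ and $k\ge3$.

Let $S_j$ be the set of rounds of mode $j$, and let $\theta_j$ minimize its expected loss. A learner that samples from a density $f_{t-1}$ has loss $\hat l_t\triangleq\int f_{t-1}l_t$, and

$$\mathbb E[\mathrm{Regret}_T]=\sum_{j=1}^m\sum_{t\in S_j}\mathbb E\big[\hat l_t-l_t(\theta_j)\big].$$

The source paper asserts that, at a suitable temperature, LEARN satisfies

$$\mathbb E[\mathrm{Regret}_T]\le Dv\sqrt{2TC}+1,\tag{1}$$

where

$$C\triangleq md\log\frac{DvT}{2}+2k\log\frac Tk+k\log (mk)+md=md\log\frac{eDvT}{2}+k\log\frac{mT^2}{k}.$$

**Question 2.1** (Regret Bound). When does (1) hold, and how directly can it be proved?

Let $\mu$ be the uniform probability measure on $\Theta$, and let $\Delta\le2D$ be the diameter of its support. Define

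$$B_j(r)\triangleq\{\theta\in\Theta:\|\theta-\theta_j\|_2\le r\},\qquad V(r)\triangleq\sum_{j=1}^m\log\frac1{\mu(B_j(r))}.$$

The original proof uses the estimate $\mu(B_j(r))\ge(2r/D)^d$, with $r$ a free parameter, in the display following its equation (7). Compactness does not imply this estimate. We make a weaker requirement explicit.

**Assumption 2.2** (Volume). *We have $\Delta\le D$, and $\mu(B_j(r))\ge(r/D)^d$ for all $j$ and $0<r\le D$.*

The original estimate, on the range $0<r\le D/2$ where it can hold, implies Assumption 2.2. Indeed, at $r=D/2$ it places the support of $\mu$ inside a ball of diameter $D$.

The assumption also holds for every convex $\Theta$ of diameter at most $D$, because $B_j(r)$ then contains $\theta_j+(r/D)(\Theta-\theta_j)$. Hence every convex body is covered after at most doubling $D$.

## 3 PROPOSED ANALYSIS: ONE PRODUCT PER TASK

Section 3.1 recalls the algorithm, and Section 3.2 states the guarantees and explains the argument.

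### 3.1 Algorithm description

LEARN starts from $f_0=g_0=1/\mathrm{Vol}(\Theta)$. Given a temperature $\eta>0$, it performs three updates after round $t$:

$$\begin{aligned}
&\textbf{Exploration:}&&\tilde f_t=\rho_tf_{t-1},\quad\text{where }\rho_t\triangleq \frac{e^{-\eta l_t}}{\int f_{t-1}e^{-\eta l_t}},\\
&\textbf{Recall:}&&f_t=(1-\alpha)\tilde f_t+\alpha g_{t-1},\\
&\textbf{Refinement:}&&g_t=(1-\gamma_t)g_{t-1}+\gamma_t\tilde f_t .
\end{aligned}$$

We use the prescribed values $\alpha=k/T$ and $\gamma_t=1/t$. Thus $g_t=(\tilde f_1+\dots+\tilde f_t)/t$ for $t\ge1$.

### 3.2 Theoretical analysis and insights into recall

We begin with an inequality that needs no volume assumption. Complete proofs are given in the Appendix.

**Proposition 3.1** (Any compact set). *Let $K\triangleq k\log(T^2/k)+k$. For all $\eta,r>0$, LEARN satisfies*

$$\mathbb E[\mathrm{Regret}_T]\le\frac{V(r)+K}{\eta}+\frac{\eta\Delta^2v^2T}{8}+rvT+m\Delta v.\tag{2}$$

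**Skipping the other tasks.** Recall keeps a fraction $1-\alpha$ of the latest posterior and at least $\alpha/T$ of each earlier one. We can therefore pass from one round of a task to its next round, whatever happened in between. The resulting product starts from the prior only once. This is why the volume cost, and with it the dimension, is charged once per task.

Substituting $r=1/(vT)$ gives the main theorem and answers Question 2.1.

**Proposition 3.2** (Regret bound). *Suppose Assumption 2.2 holds. If $DvT>1$, then LEARN with $\eta=\sqrt{8C/T}/(Dv)$ satisfies (1). If $DvT\le1$, its expected regret is at most $1$ for every $\eta$.*

**Recovering the original calculation.** The term $m\Delta v$ in (2) appears because $\gamma_1=1$ erases the prior from the slow learner. The original proof treats the prior as still present, as it would be with $\gamma_t=1/(t+1)$. For that schedule, our proof with $\tilde f_0=f_0$ gives (2) without its last term. Since $\Delta\le2D$, this contains the inequality that the original proof reaches before estimating volumes. In particular, $K$ equals the sum of its bounds on $C_{\mathrm{Detect}}$ and $C_{\mathrm{Remember}}$.

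The next statement is a supplement, and the main proof does not depend on it. It shows that, whenever (1) is sublinear and $T$ is large, one radius suffices and the diameter condition can be dropped.

**Proposition 3.3** (One radius). *Suppose $\mu(B_j(1/(vT)))\ge(2/(eDvT))^d$ for all $j$, and $C\le T/18$. Then LEARN with $\eta=\sqrt{2C/T}/(Dv)$ satisfies (1).*

This volume hypothesis holds for any compact $\Theta$ that contains the Euclidean balls of radius $1/(vT)$ around the minimizers. For such sets, we do not claim the exact constants of (1) when Assumption 2.2 fails and also $C>T/18$. In that range, (1) exceeds one sixth of the trivial bound $2DvT$. Proposition 3.1 still gives (1) there, with $\log(ek)$ in place of $\log(mk)$ and an additional term $2mDv$.

## 4 ABLATION OF THE ASSUMPTIONS

We now show why the original statement needs a repair. Both examples have $D=1$, $m=2$ and $k=3$, with modes that differ only in a feature the loss ignores.

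**Impact of assuming only compactness** Let $\Theta=\{-1\}\cup[0,1]$, $l_t(\theta)=\theta$ and $v=1$. The minimizer is $-1$, but every density puts all its mass on $[0,1]$. The regret is therefore at least $T$ at every temperature, whereas the right side of (1) is $O(\sqrt{T\log T})$.

**Impact of assuming only convexity** Let $\Theta$ be the unit ball, $v=2/(eT)$, and $l_t(\theta)=v\|\theta-u\|_2$ for a unit vector $u$. Then $C=3\log(2T^2/3)$ does not depend on $d$. Fix $T$ so large that the right side of (1) is below $1.04$, fix $\eta$, and let $d\to\infty$.

Under $\mu$, we have $\|\theta\|_2\to1$ and $\langle\theta,u\rangle\to0$ in probability. The same holds under each $f_t$, because $f_t\le e^{2\eta vt}f_0$ by induction. The regret thus tends to $2\sqrt2/e>1.04$, and (1) fails for every temperature independent of $d$. In this example, that includes the value printed in the source paper and its reciprocal, which is the value its calculation requires.

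## 5 CONCLUSION

In this work, we reduced the regret analysis of LEARN to one product inequality per task and one integration. This gives a bound for every compact parameter set of positive volume. It also gives the originally stated constants under an explicit, weaker form of the volume estimate used in the original proof. The **Appendix** contains the proofs.

## References

Anonymous. Adaptive continual learning: Rapid adaptation and knowledge refinement. Manuscript under double-blind review, n.d.

Angelos Assos, Anand Brahmbhatt, and Elad Hazan. Tracking a small set of experts in online convex optimization. *arXiv preprint arXiv:2610.20416*, 2026.

Maria-Florina Balcan, Travis Dick, and Dravyansh Sharma. Learning piecewise Lipschitz functions in changing environments. *arXiv preprint arXiv:1907.09137*, 2019.

Avrim Blum and Adam Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

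Olivier Bousquet and Manfred K. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 3:363–396, 2002.

Nicolò Cesa-Bianchi, Pierre Gaillard, Gábor Lugosi, and Gilles Stoltz. Mirror descent meets fixed share (and feels no regret). *Advances in Neural Information Processing Systems*, 25, 2012.

Mark Herbster and Manfred K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Wouter M. Koolen, Dmitry Adamskiy, and Manfred K. Warmuth. Putting Bayes to sleep. *Advances in Neural Information Processing Systems*, 25:135–143, 2012.

James Robinson and Mark Herbster. Improved regret bounds for tracking experts with memory. *Advances in Neural Information Processing Systems*, 34:7625–7636, 2021.

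## A THEORETICAL ANALYSIS

### A.1 Proof of Proposition 3.1

We use one classical fact.

**Lemma A.1** (Hoeffding, 1963). *If $X$ takes values in an interval of length $h$, then $\log\mathbb E[e^{-\eta X}]\le-\eta\mathbb E[X]+\eta^2h^2/8$.*

*Proof of Proposition 3.1.* Assume $V(r)<\infty$, since otherwise there is nothing to prove. Fix the data and work on the support of $\mu$, where $l_t$ varies by at most $\Delta Z_t$. Then $\rho_t\ge e^{-\eta\Delta Z_t}$. Lemma A.1, applied to the denominator of $\rho_t$, also gives

$$\rho_t(\theta)\ge\exp\Big\{\eta\big(\hat l_t-l_t(\theta)\big)-\frac{\eta^2\Delta^2Z_t^2}{8}\Big\}.\tag{3}$$

Put $\tilde f_0\triangleq e^{-\eta\Delta Z_1}f_0$, which lies below both $f_0=g_0$ and $\tilde f_1$. The slow learner averages past posteriors and $1-\alpha\ge\alpha/T$, so the recall step gives

$$f_{t-1}\ge(1-\alpha)\tilde f_{t-1}\qquad\text{and}\qquad f_{t-1}\ge\frac\alpha T\tilde f_s\quad(0\le s<t).$$

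Let $w_t=\alpha/T$ on the $k$ rounds that open a segment, and $w_t=1-\alpha$ on the others. Then $\tilde f_t\ge w_t\rho_t\tilde f_s$, where $s$ is the previous round of the same mode, or $0$ if there is none. Applying this along $S_j$ yields the product inequality

$$\tilde f_{\max S_j}\ \ge\ \tilde f_0\prod_{t\in S_j}w_t\rho_t .\tag{4}$$

The left side is a probability density. Integrate (4) over $B_j(r)$, where $l_t\le l_t(\theta_j)+rZ_t$, and use (3):

$$1\ge\mu(B_j(r))\,e^{-\eta\Delta Z_1}\prod_{t\in S_j}w_t\exp\Big\{\eta\big(\hat l_t-l_t(\theta_j)-rZ_t\big)-\frac{\eta^2\Delta^2Z_t^2}{8}\Big\}.$$

Take logarithms, sum over $j$, take expectations, and divide by $\eta$. This gives (2), because $\mathbb E[Z_t]\le v$, $\mathbb E[Z_t^2]\le v^2$, and

$$\sum_{t=1}^T\log\frac1{w_t}=k\log\frac{T^2}{k}+(T-k)\log\Big(1+\frac{k}{T-k}\Big)\le K.\qquad\square$$

### A.2 Proof of Proposition 3.2

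*Proof.* By Assumption 2.2, each $\theta_j$ lies in the support of $\mu$. The expected regret is therefore at most $\Delta vT\le DvT$, which settles the case $DvT\le1$.

Otherwise take $r=1/(vT)<D$, so that $V(r)\le md\log(DvT)\le2md\log(eDvT/2)$. Since $m^2T^2/k\ge64/3>e^3$, we also have

$$K+2m\le k\log\frac{T^2}{k}+3k\le2k\log\frac{mT^2}{k}.$$

Hence $V(r)+K+2m\le2C$. The AM–GM inequality and $m\le T$ give $m\Delta v\le2m/\eta+\eta D^2v^2T/8$. Substituting into (2),

$$\mathbb E[\mathrm{Regret}_T]\le\frac{2C}{\eta}+\frac{\eta D^2v^2T}{4}+1=Dv\sqrt{2TC}+1.\qquad\square$$

### A.3 Proof of Proposition 3.3

*Proof.* Let $r=1/(vT)$ and $\lambda\triangleq\log(T^2/k)$. The volume hypothesis gives

$$C\ge V(r)+k\lambda+k\log m\ge2k,$$

where the last step uses $mT^2/k\ge32/3>e^2$. Together with $C\le T/18$, this yields $\alpha\le1/36$, $\lambda=\log(k/\alpha^2)>8$, and $\eta\Delta v\le2/3$.

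We repeat Appendix A.1 with better weights. They may be random, since (4) holds for fixed data. First, $f_0\ge\tilde f_0$ allows $w_1=1$. Second, suppose $t$ opens a segment whose mode was last seen at round $s\ge1$. Then $s\le t-2$, and

$$f_{t-1}\ge\frac\alpha T(\tilde f_s+\tilde f_{s+1})\ge\frac\alpha T\big(1+(1-\alpha)e^{-\eta\Delta Z_{s+1}}\big)\tilde f_s\ge\frac{2\alpha\sqrt{1-\alpha}}{T}\,e^{-\eta\Delta Z_{s+1}/2}\,\tilde f_s .$$

Use the last coefficient as $w_t$. On each of these $k-m$ rounds, $\mathbb E[\log(1/w_t)]$ decreases by at least $\log(2\sqrt{35/36})-1/3>1/3$. The contribution $(K+\eta m\Delta v)/\eta$ to (2) is thus replaced by one whose numerator is at most

$$(k-1)\lambda+k-\frac{k-m}{3}+\frac{2m}{3}=(k-1)\lambda+\frac{2k}{3}+m\le k\lambda+k\log m .$$

For $m\le8$, the last inequality follows from $m<\lambda$ and $2/3<\log2$. For $m>8$, it follows from $m<k$ and $\log m>2$. Therefore

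$$\mathbb E[\mathrm{Regret}_T]\le\frac C\eta+\frac{\eta D^2v^2T}{2}+1=Dv\sqrt{2TC}+1.\qquad\square$$
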